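\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Optimal Learning of Sums of Kronecker Products from\\ Matrix-Vector Queries: Dimension-Free Bounds}
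\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sums of Kronecker products model curvature matrices, covariances, differential operators and quantum channels. We study how many matrix-vector products are needed to learn a sum of $r$ Kronecker products of $n\times n$ matrices. Existing general methods use at least order $n$ products, whereas a parameter count allows about $2r$. We close this gap with non-adaptive, polynomial-time algorithms. If every nonzero linear combination of the left factors, and of the right factors, has rank at least $\rho$, then the query complexity is $\Theta(\min\{nr/\rho,n^2\})$. It is $\Theta(\min\{nr/\rho,n\sqrt r\})$ when products with the transpose are also allowed. In the typical case $\rho=\Omega(n)$, it is therefore independent of the dimension. For generic factors and $r\le\sqrt n$, we show that $2r+1$ products suffice and $2r$ are necessary. We extend the method to agnostic learning, with stable rank in place of rank. We also show that $O(r)$ input states identify a generic quantum channel of small Kraus rank $r$ among all channels.
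\end{abstract}

\section{Introduction}\label{sec:intro}

Many linear operators in machine learning and scientific computing can be applied to a vector but cannot be read entry by entry. A Hessian is available through Hessian-vector products, and the solution operator of a differential equation through simulations or experiments. Each evaluation is expensive. The basic question is how many input-output pairs are needed to learn an operator from a given structured class \cite{HT24,BHT,Amsel}.

We consider operators of \emph{Kronecker rank} $r$, written in either of two equivalent forms:
\begin{equation}\label{eq:model}
M=\sum_{i=1}^r A_i\otimes B_i\in\R^{n^2\times n^2},\qquad\qquad \Phi(X)=\sum_{i=1}^r A_iXB_i^T,\quad X\in\R^{n\times n}.
\end{equation}
This structure underlies Kronecker-factored curvature approximations \cite{KFAC}, spatio-temporal covariance models \cite{TH} and separated representations of differential operators \cite{BM}. Its complex Hermitian version is the Kraus form of a quantum channel. We allow two kinds of access:
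\begin{itemize}
\item \emph{Forward queries:} the learner chooses $X$ and receives $\Phi(X)$. This is one product with $M$.
\item \emph{Adjoint queries:} the learner chooses $X$ and receives $\Phi^T(X)=\sum_iA_i^TXB_i$. This is one product with $M^T$, which many applications do not provide.
\end{itemize}

The model has about $2rn^2$ parameters and a query returns $n^2$ numbers, so one might hope for about $2r$ queries. The general methods known to us use $\Omega(n)$. As far as we know, it has been open for every $r\ge2$ whether an efficient algorithm can use a number of queries independent of $n$, even for generic factors.

Some assumption is needed. Learning $e_1e_1^T\otimes B$ is the same as learning an arbitrary matrix $B$, which takes $n$ queries. We show that low rank in the factors is the only obstruction. The relevant parameter is the \emph{spread} $\rho$, the least rank of a nonzero matrix in the span of the $A_i$ or in the span of the $B_i$. Generic factors have $\rho\ge n-\sqrt r$. Our results are the following.

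\begin{itemize}
\item \textbf{Optimal query complexity:} Every operator of Kronecker rank $r$ and spread $\rho$ is recovered from $O(nr/\rho)$ forward queries (Theorem~\ref{thm:forward}). With adjoint queries, $O(n\sqrt r)$ suffice whatever the spread (Theorem~\ref{thm:adjoint}). Together with the trivial bound $n^2$, these bounds are optimal for all feasible $n,r,\rho$, even against adaptive algorithms (Theorem~\ref{thm:lower}).

\item \textbf{Sharp constant:} For generic factors and $r<n$, a fixed list of $2r+\lceil r^2/n\rceil$ forward queries suffices (Theorem~\ref{thm:generic}), and $2r$ queries are necessary.

\item \textbf{Agnostic learning:} Let $\Phi$ be arbitrary. We approximate it in Frobenius norm within a constant factor of the best operator of Kronecker rank $r$ whose factor spans have stable rank at least $\rho$. For $\rho\gtrsim r\log n$ this takes $O(nr/\rho+r^4/\rho^2)$ forward queries, with no dependence on a condition number (Theorem~\ref{thm:agnostic}). The count is optimal when $r^3\le n\rho$ and $\rho$ is at most a small constant times $n$.

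\item \textbf{Quantum channels:} A generic channel of Kraus rank $r\le n/4$ on an $n$-dimensional system is determined, among all channels, by its outputs on $16r+3$ states (Theorem~\ref{thm:quantum}).

\item \textbf{Efficiency:} All queries are non-adaptive. The exact algorithms use only linear algebra, and the agnostic algorithm solves two semidefinite programs.
\end{itemize}

The main device is to query matrices $X$ of \emph{intermediate} rank. The answer to a rank-one query has rank at most $r$, so it holds only $O(nr)$ numbers. The answer to a full-rank query holds $n^2$ numbers, but they are bilinear in the unknown factors. When $X$ has rank about $\rho/r$, the answer is large and is still rank deficient. Its column space then gives about $n\rho/r$ \emph{linear} equations on the left factors alone.

\subsection{Related Work and Key Differences}

Halikias and Townsend \cite{HT24} study exact recovery from matrix-vector products for several structured classes. Dimension-free bounds are known for low-rank, banded and hierarchically semiseparable matrices \cite{HT24,LM}. Amsel et al.\ \cite{Amsel} give a general agnostic learner whose query count is roughly the square root of the logarithm of a covering number. For the model \eqref{eq:model} this is $\widetilde O(n\sqrt r)$. That method uses adjoint queries and searches a cover of exponential size.

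Van Loan and Pitsianis \cite{VLP} observed that rearranging the entries of $M$ turns Kronecker rank into ordinary rank. However, a product with $M$ is not a product with the rearranged matrix, and the direct way to read one of its columns costs $n$ queries. A skeleton decomposition \cite{GTZ} based on rank-one queries thus uses $O(nr)$ queries in general, and about $2n$ for generic factors with $r\le n$. Lang and Lu \cite{LL} use a related blockwise design for quantum channels.

A unitary channel is determined by its action on two mixed states \cite{RGK} or on $n$ pure states \cite{BKD}. For larger Kraus rank, Kliesch et al.\ \cite{KKEG} prove recovery from order $rn^2$ scalar measurements, each with its own random input. Recent work gives optimal or nearly optimal bounds on the number of channel uses \cite{MB,CO}. We count a different resource, the number of distinct input states.

\begin{table}[ht]
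\centering\small
\begin{tabular}{llp{6.6cm}}
\hline
\textbf{Method} & \textbf{Queries} & \textbf{Key Features}\\
\hline
Skeleton \cite{VLP,GTZ} & $O(nr)$; about $2n$ if generic & Exact, forward queries, efficient\\
\cite{Amsel} & $\widetilde O(n\sqrt r)$ & Agnostic, adjoint queries, exponential time\\
\hline
Theorem~\ref{thm:forward} & $O(nr/\rho)$ & Exact, forward queries, spread $\rho$\\
Theorem~\ref{thm:adjoint} & $O(n\sqrt r)$ & Exact, adjoint queries, any spread\\
Theorem~\ref{thm:generic} & $2r+\lceil r^2/n\rceil$ & Exact, forward queries, generic factors\\
Theorem~\ref{thm:agnostic} & $O(nr/\rho+r^4/\rho^2)$ & Agnostic, forward queries, stable spread $\rho$\\
\hline
\end{tabular}
\caption{Queries used to learn a sum of $r$ Kronecker products. The last four algorithms run in polynomial time.}
\end{table}

Several ingredients come from earlier work. Shah, Rao and Tang \cite{SRT} recover a tensor by choosing product-form measurements that expose low-rank matrices, extracting the factors from these, and solving a linear system for the remaining coefficients. We use the same three steps, with different measurements and a different extraction. Lemma~\ref{lem:max} is the maximal-rank argument of Flanders \cite{Flanders}. The fact that a matrix space of large minimal rank is determined by its action on vectors belongs to the theory of reflexivity \cite{Larson,MS}; we need a version that uses very few subspaces. Lemma~\ref{lem:twosided} rests on a weak form of an inequality of Bri\"et et al.\ \cite{BCLSZ}. Theorem~\ref{thm:generic} combines the block Hankel matrices of Ho and Kalman \cite{HK} with the two-slice diagonalization of Leurgans, Ross and Abel \cite{LRA}.

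Section~\ref{sec:basic} develops the linear algebra. Section~\ref{sec:exact} proves the upper and lower bounds for exact recovery. Section~\ref{sec:agnostic} treats agnostic learning, and Section~\ref{sec:ext} treats quantum channels and products of more than two factors. Section~\ref{sec:conclusion} lists the questions that remain.

\section{Approach and Basic Results}\label{sec:basic}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\col(A)$ for the column space. A Gaussian vector or matrix has independent standard normal entries. The map $\vc$ stacks rows, so that $\vc(AXB^T)=(A\otimes B)\vc(X)$. Running times for exact recovery count arithmetic operations on real numbers.

A linear map $\Phi$ on $\R^{n\times n}$ has a matrix $M(\Phi)$, defined by $\vc\Phi(X)=M(\Phi)\vc(X)$. It also has a \emph{rearrangement}
\begin{equation}\label{eq:R}
R(\Phi)=\sum_{a,b=1}^n\Phi(e_ae_b^T)\otimes e_ae_b^T .
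\end{equation}
The two matrices have the same entries in different positions, and $\|\Phi\|_F$ denotes their common Frobenius norm. For the operator \eqref{eq:model} we have $R(\Phi)=\sum_i\vc(A_i)\vc(B_i)^T$.

\subsection{Factor Spaces and Spread}

The Kronecker rank of $\Phi$ is the rank of $R(\Phi)$. The \emph{factor spaces} $\cA$ and $\cB$ are the column and row spaces of $R(\Phi)$, viewed as spaces of $n\times n$ matrices. In any shortest representation \eqref{eq:model}, the $A_i$ form a basis of $\cA$ and the $B_i$ form a basis of $\cB$.

\begin{definition}
The \emph{spread} of a matrix space is the least rank of its nonzero elements. Its \emph{stable spread} is the least value of $\|A\|_F^2/\|A\|^2$ over its nonzero elements. The class $\cK(r,\rho)$ consists of the operators of Kronecker rank at most $r$ whose two factor spaces have spread at least $\rho$. The subclass $\cK_s(r,\rho)$ is defined in the same way with stable spread.
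\end{definition}

Throughout, $r$ and $\rho\le n$ are positive integers known to the learner. Among $h\times h'$ matrices with $h,h'\ge\rho$, those of rank below $\rho$ form a cone of codimension $(h-\rho+1)(h'-\rho+1)$. Hence, over $\R$ or $\C$, a generic $r$-dimensional space of $h\times h'$ matrices has spread at least $\rho$ whenever
\begin{equation}\label{eq:codim}
r\le(h-\rho+1)(h'-\rho+1).
\end{equation}
In particular, generic $n\times n$ factors have spread at least $n-\sqrt r$. Structured operators can also have large spread. For example, $A\otimes I+I\otimes B$ has spread at least $n-1$ when $A$ and $B$ have simple eigenvalues.

\subsection{Probes and Their Images}

The lemmas in this section hold over both $\R$ and $\C$. Let $\cA$ be a space of $N\times N$ matrices with basis $A_1,A_2,\dots$. A \emph{probe} is a matrix $F$ with $N$ rows. Put
\[
O_{\cA}(F)=[\,A_1F\ \ A_2F\ \ \cdots\,],\qquad \cA F=\col O_{\cA}(F).
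\]
We call $\cA F$ the \emph{image} of the probe.

\begin{lemma}\label{lem:max}
Let $W$ be a subspace, and let the vector $x$ maximize $\dim(W+\cA x)$. Then every $A\in\cA$ with $Ax\in W$ satisfies $\col(A)\subseteq W+\cA x$. Moreover, almost every $x$ is a maximizer.
\end{lemma}
\begin{proof}
Choose $A'_1,\dots,A'_p\in\cA$ so that the vectors $A'_jx$ form a basis of $(W+\cA x)/W$. Suppose that $Ay\notin W+\cA x$ for some $y$. Modulo $W$ we have $A(x+\epsilon y)=\epsilon Ay$. For small $\epsilon\ne0$, this vector and the $p$ vectors $A'_j(x+\epsilon y)$ are independent modulo $W$, which contradicts maximality. Finally, a minor that certifies the maximal dimension is a nonzero polynomial in $x$.
\end{proof}

\begin{lemma}\label{lem:sep}
Suppose $\cA$ has dimension at most $r$ and spread at least $r\ell$. Then $O_\cA(F)$ has full column rank for almost every $N\times\ell$ probe $F$.
\end{lemma}
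\begin{proof}
Add the columns of $F$ one at a time. Let $W$ be the image of the earlier columns, so that $\dim W\le r(\ell-1)$, and let the next column $x$ be a maximizer in Lemma~\ref{lem:max}. If some nonzero $A\in\cA$ had $Ax\in W$, then $\dim(W+\cA x)\le\dim W+r-1<r\ell$. By Lemma~\ref{lem:max} the rank of $A$ would be below $r\ell$, a contradiction. So the vectors $A_ix$ are independent modulo $W$.
\end{proof}

\subsection{Recovering a Space from Its Images}

Let $F_1,\dots,F_d$ be $N\times k$ probes, with $d\ge2$. Let $D=\diag(1,\dots,k)$ and let $Z$ be the $k\times k$ cyclic shift. Define a family of $2d+1$ probes:
\begin{equation}\label{eq:family}
\cF=\{F_t\}_{t\le d}\ \cup\ \{F_t+F_{t+1}\}_{t<d}\ \cup\ \{F_1+F_2D,\ F_1+F_2Z\}.
\end{equation}

\begin{lemma}\label{lem:reflex}
Suppose $[\,O_\cA(F_t)\ \ O_\cA(F_{t+1})\,]$ has full column rank for every $t<d$. Then $O_\cA(F)$ has full column rank for every $F\in\cF$. Furthermore, if a matrix $A$ satisfies $\col(AF)\subseteq\cA F$ for all $F\in\cF$, then there is a single $A^\circ\in\cA$ with $AF_t=A^\circ F_t$ for all $t$.
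\end{lemma}
\begin{proof}
The first claim follows from $O_\cA(F_t+F_{t+1}T)=O_\cA(F_t)+O_\cA(F_{t+1})(I\otimes T)$.

For the second, the probe $F_t$ gives $k\times k$ matrices $C_{i,t}$ with $AF_t=\sum_iA_iF_tC_{i,t}$. A probe $F_t+F_{t+1}T$ in $\cF$ similarly gives matrices $C'_i$ with
\[
\sum_iA_iF_tC_{i,t}+\sum_iA_iF_{t+1}C_{i,t+1}T=A(F_t+F_{t+1}T)=\sum_iA_i(F_t+F_{t+1}T)C'_i .
\]
By the rank hypothesis we may compare coefficients. This gives $C'_i=C_{i,t}$ and then $C_{i,t+1}T=TC_{i,t}$. Taking $T=I$ shows that $C_{i,t}$ does not depend on $t$. Taking $T=D$ shows that it is diagonal, and taking $T=Z$ shows that it equals $c_iI$ for a scalar $c_i$. Put $A^\circ=\sum_ic_iA_i$.
\end{proof}

\subsection{High Level Approach}

A query of product form has an answer of product form:
\begin{equation}\label{eq:factor}
\Phi(FG^T)=O_\cA(F)\,O_\cB(G)^T .
\end{equation}
Suppose the probes have $k\approx\rho/(2r)$ columns. By Lemma~\ref{lem:sep}, both factors on the right have full column rank, so the answer reveals the images $\cA F$ and $\cB G$. Once $\cA F$ is known, the condition $\col(AF)\subseteq\cA F$ is linear in $A$. By Lemma~\ref{lem:reflex}, about $2n/k$ such conditions cut out exactly $\cA$. The same queries give $\cB$, and only an $r\times r$ matrix of coefficients remains to be found.

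\section{Query Complexity Results: Exact Case}\label{sec:exact}

\subsection{Recovery from Forward Queries}

To cover small spread as well, we group queries into batches. For an integer $b$ put $A^\sharp=I_b\otimes A$, which multiplies ranks by $b$. A probe $F\in\R^{bn\times k}$ consists of blocks $F^{(1)},\dots,F^{(b)}\in\R^{n\times k}$. With $b^2$ queries we obtain
\begin{equation}\label{eq:batch}
Y(F):=\big[\Phi(F^{(u)}F^{(v)T})\big]_{u,v\le b}=O_{\cA^\sharp}(F)\,O_{\cB^\sharp}(F)^T .
\end{equation}
In the main case $\rho\ge2r$ we take $b=1$, and this is \eqref{eq:factor} with $G=F$.

\begin{algorithm}[ht]
\caption{Recovery from images}\label{alg:exact}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n,r,\rho$ and forward access to $\Phi$.
\STATE If $\rho\ge2r$, set $b=1$ and $k=\lfloor\rho/2r\rfloor$. Otherwise set $b=\lceil2r/\rho\rceil$ and $k=1$. If $b\ge n$, query all $n^2$ matrices $e_je_l^T$ and return $\Phi$.
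\STATE Draw Gaussian $F_1,\dots,F_d\in\R^{bn\times k}$ with $d=\lceil n/(bk)\rceil$. Obtain $Y(F)$ for each $F$ in the family \eqref{eq:family}.
\STATE Compute a basis $\hat A_j$ of $\hat\cA=\{A:\col(A^\sharp F)\subseteq\col Y(F)\text{ for all }F\in\cF\}$. Using $Y(F)^T$ in place of $Y(F)$, compute a basis $\hat B_l$ of the corresponding space $\hat\cB$.
\STATE Solve the linear system $Y(F_1)=O_{\hat\cA^\sharp}(F_1)\,(\Gamma\otimes I_k)\,O_{\hat\cB^\sharp}(F_1)^T$ for $\Gamma$.
\STATE \textbf{Output:} $\sum_{j,l}\Gamma_{jl}\,\hat A_j\otimes\hat B_l$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:forward}
For every $\Phi\in\cK(r,\rho)$, Algorithm~\ref{alg:exact} recovers $\Phi$ with probability one in polynomial time. It makes at most $20nr/\rho$ non-adaptive forward queries, and at most $8nr/\rho+3$ when $\rho\ge2r$.
\end{theorem}
\begin{proof}
Correctness is clear if $b\ge n$. Otherwise $bk<n$, so $d\ge2$. The spaces $\cA^\sharp$ and $\cB^\sharp$ have spread at least $b\rho\ge2rk$. By Lemma~\ref{lem:sep} with $\ell=2k$, both almost surely satisfy the hypothesis of Lemma~\ref{lem:reflex}. Hence both factors in \eqref{eq:batch} have full column rank, and $\col Y(F)=\cA^\sharp F$ for all $F\in\cF$. In particular $\cA\subseteq\hat\cA$.

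Conversely, let $A\in\hat\cA$. Lemma~\ref{lem:reflex} gives $A^\circ\in\cA$ with $(A-A^\circ)^\sharp F_t=0$ for all $t$. The blocks of the $F_t$ contain $dbk\ge n$ Gaussian columns, which span $\R^n$ almost surely. So $A=A^\circ$. Thus $\hat\cA=\cA$, and likewise $\hat\cB=\cB$. The coefficients of $\Phi$ in the computed bases solve the system in Step 5. They are its only solution, because the two outer matrices have full column rank.

It remains to count queries. If $\rho\ge2r$, then $k\ge\rho/4r$ and we use $2d+1\le2n/k+3\le8nr/\rho+3$ queries. If $\rho<2r$, then $b\le4r/\rho$. In that case we use $n^2\le nb$ queries when $b\ge n$, and $b^2(2d+1)\le2nb+3b^2\le5nb$ queries when $b<n$.
\end{proof}

\subsection{Recovery with Adjoint Queries}

Adjoint queries help when the spread is below $\sqrt r$. The reason is that a large matrix space cannot have small images on both sides.

\begin{lemma}\label{lem:twosided}
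Let $\cA$ be any space of real $n\times n$ matrices of dimension at most $r$. Let $x_j,y_j$ be independent Gaussian vectors for $j\le s=\lceil3\sqrt r\,\rceil$. Almost surely, the only $A\in\cA$ with $Ax_j=A^Ty_j=0$ for all $j$ is $A=0$.
\end{lemma}
\begin{proof}
Let $K\subseteq\cA$ be the subspace that satisfies the first $j-1$ pairs of equations, and suppose $\kappa=\dim K>0$. Put $\alpha=\max_x\dim Kx$ and $\beta=\max_y\dim K^Ty$. Almost surely $x_j$ and $y_j$ attain these maxima.

The space $\{A\in K:Ax_j=0\}$ has dimension $\kappa-\alpha$. By Lemma~\ref{lem:max} with $W=0$, its elements have their columns in $Kx_j$. Such an element is determined by $A^Tw_1,\dots,A^Tw_\alpha$, where the $w_i$ form a basis of $Kx_j$. Each of these vectors ranges over a space of dimension at most $\beta$. Hence $\kappa\le\alpha+\alpha\beta\le2\max\{\alpha,\beta\}^2$.

The $j$th pair of equations therefore lowers the dimension by at least $\sqrt{\kappa/2}$. It lowers the square root of the dimension by at least $1/(2\sqrt2)>1/3$. After $s$ pairs the dimension is zero.
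\end{proof}

\begin{theorem}\label{thm:adjoint}
Every $\Phi$ of Kronecker rank at most $r\le n^2$ can be recovered with probability one, in polynomial time, from at most $16n\sqrt r$ non-adaptive forward and adjoint queries.
\end{theorem}
\begin{proof}
Draw $x_j,y_j$ as in Lemma~\ref{lem:twosided}. Let $J$ be the matrix with columns $\vc(e_ax_j^T)$ and $\vc(y_je_a^T)$, for $a\le n$ and $j\le s$. Write $R=R(\Phi)$. The entries of $RJ$ are the entries of the matrices $\Phi(e_ax_j^T)$ and $\Phi^T(e_ay_j^T)$. The entries of $J^TR$ are those of $\Phi(x_je_a^T)$ and $\Phi^T(y_je_a^T)$. So $4ns\le16n\sqrt r$ queries reveal both.

Factor $R=UV^T$ with $U,V$ of full column rank. By Lemma~\ref{lem:twosided} applied to $\cA$ and $\cB$, the matrices $J^TU$ and $J^TV$ have full column rank. The skeleton identity $R=(RJ)(J^TRJ)^\dagger(J^TR)$ follows.
\end{proof}

\subsection{Generic Operators}

For generic factors we can attain the leading constant of the parameter count. The queries now have full rank, and we arrange their answers in a block Hankel matrix.

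\begin{theorem}\label{thm:generic}
Let $r\le n$. There is a fixed list of $2r+\lceil r^2/n\rceil$ forward queries from which a deterministic polynomial-time algorithm recovers the operator \eqref{eq:model}, for all factors outside the zero set of a nonzero polynomial.
\end{theorem}
\begin{proof}
Take coordinate indices modulo $n$, and fix distinct real numbers $\lambda_1,\dots,\lambda_n$. Put $U_j=[A_1e_j\ \cdots\ A_re_j]$ and $V_j=[B_1e_j\ \cdots\ B_re_j]$, so that $\Phi(e_je_l^T)=U_jV_l^T$. With $\ell=\lceil r^2/n\rceil$, the queries are
\[
X_t=\sum_j\lambda_j^te_je_j^T\quad(0\le t<2r),\qquad\qquad X'_t=\sum_j\lambda_j^te_je_{j+1}^T\quad(0\le t<\ell).
\]
Let $v_j=(1,\lambda_j,\dots,\lambda_j^{r-1})^T$. Form the $nr\times nr$ matrices $\mathbf U=[v_1\otimes U_1\ \cdots\ v_n\otimes U_n]$ and $\mathbf V=[v_1\otimes V_1\ \cdots\ v_n\otimes V_n]$. We use two conditions:
\begin{enumerate}
\item[(a)] $\mathbf U$ and $\mathbf V$ are invertible.
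\item[(b)] The map $(W_j)_{j\le n}\mapsto\big(\sum_j\lambda_j^tU_jW_jV_{j+1}^T\big)_{0\le t<\ell}$ is injective on tuples of $r\times r$ matrices.
\end{enumerate}

\emph{Diagonalization.} With block indices $0\le s,t<r$, the first group of answers gives
\[
H_0=[\Phi(X_{s+t})]=\mathbf U\mathbf V^T,\qquad H_1=[\Phi(X_{s+t+1})]=\mathbf U(\diag(\lambda)\otimes I_r)\mathbf V^T .
\]
By (a), $H_1H_0^{-1}=\mathbf U(\diag(\lambda)\otimes I_r)\mathbf U^{-1}$. Its spectral projector $E_j$ at the known eigenvalue $\lambda_j$ satisfies $E_jH_0=(v_j\otimes U_j)(v_j\otimes V_j)^T$. The top left block of this matrix is $U_jV_j^T$, which has rank $r$ by (a). Compute any rank factorization $\hat U_j\hat V_j^T$ of it. Then $U_j=\hat U_jG_j$ and $V_j^T=G_j^{-1}\hat V_j^T$ for unknown invertible matrices $G_j$.

\emph{Alignment.} The second group of answers is $\Phi(X'_t)=\sum_j\lambda_j^t\hat U_j(G_jG_{j+1}^{-1})\hat V_{j+1}^T$. Condition (b) is unaffected by replacing $U_j,V_j$ with $\hat U_j,\hat V_j$. So this linear system determines every $G_jG_{j+1}^{-1}$. Multiplying these gives every $G_jG_l^{-1}$, and hence every $\Phi(e_je_l^T)=\hat U_jG_jG_l^{-1}\hat V_l^T$.

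\emph{Genericity.} Each requirement holds when a certain minor is nonzero, so one example for each is enough. Let $A_ie_j=e_{j+i}$. The columns of $\mathbf U$ are then $v_j\otimes e_{j+i}$. Each value of $j+i$ arises from $r$ distinct indices $j$, so up to permutations $\mathbf U$ is block diagonal with invertible Vandermonde blocks. The same example serves for $\mathbf V$.

For (b), keep these $A_i$ and let $B_ie_j=e_{j+s_i}$, where the offsets $s_i=\lfloor in/r\rfloor$ are distinct modulo $n$. The unknown $(W_j)_{ii'}$ appears only in position $(j+i,\,j+1+s_{i'})$, with coefficient $\lambda_j^t$. Fixing a position confines $s_{i'}$ to $r$ consecutive residues, and at most $\lceil r^2/n\rceil=\ell$ offsets lie in such a window. Each admissible $i'$ determines $i$ and $j$, and different $i'$ give different $j$. Thus each position gives a Vandermonde system of $\ell$ equations in at most $\ell$ unknowns with distinct nodes. This proves (b).
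\end{proof}

\subsection{Lower Bounds}

The following lemma makes dimension counting valid against adaptive algorithms.

\begin{lemma}\label{lem:count}
Let $\Phi$ be random, with a density on a real-analytic manifold $\cM$ of operators. Suppose that the answer to each permitted query, as a linear function on the span of $\cM$, has rank at most $w$. If $qw<\dim\cM$, then any randomized adaptive algorithm with $q$ queries outputs $\Phi$ with probability zero.
\end{lemma}
\begin{proof}
Fix the randomness of the algorithm. The answer to the first query is an analytic map on $\cM$, so its rank is locally constant outside a closed null set. By the constant rank theorem, the rest of $\cM$ is covered by countably many analytic charts in which this map is a projection onto at most $w$ coordinates. Tell the algorithm the first chart that contains $\Phi$, which can only help it. By Fubini's theorem, given this chart and the answer, $\Phi$ has a density on an analytic manifold of dimension at least $\dim\cM-w$. After $q$ such steps the dimension is still positive, so the conditional law of $\Phi$ has no atoms.
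\end{proof}

Call $(n,r,\rho)$ \emph{feasible} if some $r$-dimensional space of real $n\times n$ matrices has spread at least $\rho$. The \emph{query complexity} of a class is the least number of queries with which a randomized adaptive algorithm recovers each member with probability at least $1/2$.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(i)] For feasible $(n,r,\rho)$, the query complexity of $\cK(r,\rho)$ with forward queries is $\Theta(\min\{nr/\rho,n^2\})$. With both kinds of query it is $\Theta(\min\{nr/\rho,n\sqrt r\})$.
\item[(ii)] There is an absolute constant $c>0$ such that, for $r\le\rho\le cn$, the query complexity of $\cK_s(r,\rho)$ with both kinds of query is at least $cnr/\rho$.
\item[(iii)] If $r<n$ and the factors in \eqref{eq:model} have a joint density, then any algorithm with fewer than $2r$ queries fails with probability one.
\end{enumerate}
\end{theorem}
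\begin{proof}
(i) The upper bounds follow from Theorems~\ref{thm:forward} and~\ref{thm:adjoint} and from querying a basis.

For the lower bounds, let $A_1,\dots,A_r$ be a basis of a space of spread at least $\rho$ that is supported on $h$ rows. By compactness of the unit sphere, every tuple $(B_i)$ close to $(A_i)$ is also a basis of a space of spread at least $\rho$. With the $A_i$ fixed, the operators $\sum_iA_i\otimes B_i$ form a manifold of dimension $rn^2$ inside $\cK(r,\rho)$. A forward answer is supported on $h$ rows, so Lemma~\ref{lem:count} applies with $w=hn$ and gives $q\ge nr/h$. If the $A_i$ are also supported on $h$ columns, the same bound holds with adjoint queries.

Feasibility always allows $h=n$. For forward queries, take $h=n$ if $\rho>n/2$. Otherwise \eqref{eq:codim} with $h'=n$ allows $h=\min\{n,\rho+\lceil2r/n\rceil-1\}$. In both cases $h\le3\max\{\rho,r/n\}$. For both kinds of query, \eqref{eq:codim} with $h'=h$ allows $h=\min\{n,\rho+\lceil\sqrt r\,\rceil-1\}\le2\max\{\rho,\sqrt r\}$. These choices give the two lower bounds.

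(ii) Let $h=\lfloor\rho/c\rfloor\le n$, and take the $A_i$ Gaussian on an $h\times h$ block and zero elsewhere. Since $r\le h$ and $h$ is large, standard net bounds \cite[Chapter~4]{V} show that with positive probability
\[
\Big\|\sum_iz_iA_i\Big\|=O(\sqrt h)\quad\text{and}\quad\Big\|\sum_iz_iA_i\Big\|_F\ge h/2\qquad\text{for all unit }z\in\R^r .
\]
The stable spread is then $\Omega(h)$, which exceeds $\rho$ when $c$ is small. This strict inequality persists for nearby $(B_i)$, and the argument in (i) applies.

(iii) The operators of Kronecker rank $r$ form an analytic manifold of dimension $r(2n^2-r)>(2r-1)n^2$. The map from linearly independent factors to this manifold is a submersion, so $\Phi$ has a density on it. Apply Lemma~\ref{lem:count} with $w=n^2$.
\end{proof}

\section{Extension to Agnostic Learning}\label{sec:agnostic}

Now let $\Phi$ be arbitrary. Its answers may have full rank, so the images must be estimated. Truncating each answer separately is unsafe. Noise could put one direction $u$ into every estimated image, and then all matrices $ux^T$ would pass the test in Step 4 of Algorithm~\ref{alg:exact}. We therefore choose the images jointly, under a convex constraint that lets only $O(r)$ dimensions pass.

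Fix a sufficiently small absolute constant $\delta>0$, and put
\[
k=\lfloor\delta\rho/r\rfloor,\qquad m=\lceil n/(\delta k)\rceil,\qquad q=\lceil r^4/(\delta\rho^2)\rceil .
\]

\begin{assumption}\label{as:rho}
We have $n\ge2$ and $C_0\,r\log n\le\rho\le n$, where the absolute constant $C_0$ is sufficiently large in terms of $\delta$. In particular, $k\ge\log n$ and $m\le n$.
\end{assumption}

Let $\tau$ be the partial trace, that is, the linear map with $\tau(\vc(S)\vc(S')^T)=SS'^T$. Given $F_t\in\R^{n\times k}$ and $Y_t\in\R^{n\times n}$ for $t\le m$, consider the following program in symmetric matrices $\Pi_t\in\R^{n\times n}$ and $P\in\R^{n^2\times n^2}$:
\begin{equation}\label{eq:sdp}
\begin{split}
\text{minimize}\quad&\sum_t\tr\big((I-\Pi_t)Y_tY_t^T\big)\\
\text{subject to}\quad&0\preceq\Pi_t\preceq I,\qquad \frac1{mk}\sum_t\Pi_t\otimes F_tF_t^T\preceq\frac14I+4P,\\
&0\preceq P\preceq I,\qquad\tr P\le r,\qquad\tau(P)\preceq\frac r\rho I .
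\end{split}
\end{equation}
In the intended solution, $\Pi_t$ projects onto the image of $F_t$ and $P$ projects onto the left factor space.

\begin{algorithm}[ht]
\caption{Agnostic recovery from images}\label{alg:agnostic}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n,r,\rho$ and forward access to $\Phi$.
\STATE Draw independent Gaussian $F_t,G_t\in\R^{n\times k}$ for $t\le m$, and $X_s\in\R^{n\times n}$ for $s\le q$. Query $Y_t=\Phi(F_tG_t^T)$ and $\Phi(X_s)$.
\STATE Solve \eqref{eq:sdp} for $(\Pi_t)$ and $P$. Let the columns of $U$ be an orthonormal basis for the eigenspaces of $Q=\frac1{mk}\sum_t(I-\Pi_t)\otimes F_tF_t^T$ with eigenvalue at most $1/4$.
\STATE Repeat Step 3 with $(G_t,Y_t^T)$ in place of $(F_t,Y_t)$. Call the resulting matrices $P'$ and $V$.
\STATE Let $\Psi_\Gamma$ be the operator with $R(\Psi_\Gamma)=U\Gamma V^T$. Solve $\cL(\Psi_\Gamma)=\cL(\Phi)$ for $\Gamma$, where
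\[
\cL(\Psi)=U^TP\Big(\frac1q\sum_s\Psi(X_s)\otimes X_s\Big)P'V .
\]
\STATE \textbf{Output:} the operator $\hat\Phi$ for which $R(\hat\Phi)$ is a best rank-$r$ approximation of $U\Gamma V^T$.
\end{algorithmic}
\end{algorithm}

\subsection{Feasibility of the True Images}

We need the following inequality, which avoids a factor $\log n$ in the query count.

\begin{lemma}[Haagerup and Thorbj{\o}rnsen \cite{HaTh}; see also \cite{Pisier}]\label{lem:HT}
Let $C_j$ be fixed matrices of a common size, with at most $N$ rows and columns. Let $H_j$ be independent $k\times k$ Gaussian matrices. Then, for an absolute constant $C_1$,
\[
\E\Big\|\sum_jC_j\otimes H_j\Big\|\le C_1\sqrt{k+\log N}\,\Big(\Big\|\sum_jC_j^TC_j\Big\|^{1/2}+\Big\|\sum_jC_jC_j^T\Big\|^{1/2}\Big).
\]
\end{lemma}

The cited result is for square $C_j$ and complex Gaussian $H_j$. The form above follows by padding with zeros and applying Jensen's inequality to the imaginary parts.

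\begin{lemma}\label{lem:feasible}
Let $\cA$ have dimension at most $r$, stable spread at least $\rho$, and a Frobenius-orthonormal basis $(A_i)$. Put $O_t=O_\cA(F_t)$. Let $\Pi_t^*$ and $P^*$ be the orthogonal projectors onto $\cA F_t$ and $\vc(\cA)$. Under Assumption~\ref{as:rho}, the following hold together with probability at least $0.97$:
\begin{enumerate}
\item[(i)] $\frac34I\preceq\frac1{mk}\sum_tF_tF_t^T\preceq2I$.
\item[(ii)] $\|O_t^TO_t-I\|\le\frac12$ for every $t$.
\item[(iii)] The matrices $(\Pi_t^*)$ and $P^*$ are feasible for \eqref{eq:sdp}.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Since $mk\ge n/\delta$, the standard bounds on the singular values of the Gaussian matrix $[F_1\ \cdots\ F_m]$ give (i) with probability at least $0.99$.

(ii) Fix a unit vector $z=(z_{ia})$, indexed by basis elements $i$ and columns $a\le k$. Put $S_a=\sum_iz_{ia}A_i\in\cA$. Then $O_tz=\sum_aS_aF_te_a$ is centered normal with covariance $\sum_aS_aS_a^T$. This covariance has trace $1$ and norm at most $\sum_a\|S_a\|_F^2/\rho=1/\rho$. Bernstein's inequality gives
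\[
\Pr\big(\big|\|O_tz\|^2-1\big|>1/4\big)\le2e^{-c_1\rho}
\]
for an absolute constant $c_1>0$. There is a $1/4$-net of the sphere with at most $9^{rk}\le9^{\delta\rho}$ points, and $\|O_t^TO_t-I\|$ is at most twice the largest deviation on this net \cite[Section~4.4]{V}. For small $\delta$ and large $C_0$, statement (ii) therefore fails with probability at most $2me^{-c_1\rho/2}\le0.01\,n^{-2}$. Also $\E\sum_t\|O_t\|_F^2\le mrk\le n^2$, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:max}
\E\max_t\|O_t\|\le2 .
\end{equation}

(iii) We have $\tr P^*\le r$ and $\tau(P^*)=\sum_iA_iA_i^T\preceq(r/\rho)I$. Only the constraint that couples the $\Pi_t$ with $P$ needs proof. Define the random linear map
\[
\cT(A)=\frac1{\sqrt{mk}}\,\big(O_t^TAF_t\big)_{t\le m},
\]
with Frobenius norms on both sides. Since $\E F_t^TA_i^TAF_t=\tr(A_i^TA)I_k$, its mean satisfies $\|(\E\cT)(A)\|_F=\|P^*\vc(A)\|$.

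Write $\cT=\cT(F,F)$, where $\cT(F',F)$ is the bilinear map obtained by replacing $O_t$ with $O'_t=O_\cA(F'_t)$. Let $F'$ be an independent copy of $F=(F_t)$, and put $F_\pm=(F\pm F')/\sqrt2$. These are again independent and Gaussian, and
\[
\cT(F,F)-\cT(F',F')=\cT(F_+,F_-)+\cT(F_-,F_+).
\]
By Jensen's inequality, $\E\|\cT-\E\cT\|\le2\,\E\|\cT(F',F)\|$.

The matrix of $\sqrt{mk}\,\cT(F',F)$ is $\sum_te_t\otimes O_t'^T\otimes F_t^T$. Append Gaussian columns to each $F_t^T$ until it consists of $p=\lceil n/k\rceil$ square blocks $H_{t1},\dots,H_{tp}$. This can only increase the norm. The matrix becomes $\sum_{t,a}C_{ta}\otimes H_{ta}$ with $C_{ta}=e_t\otimes O_t'^T\otimes e_a^T$. These coefficients have at most $n^2$ rows and columns, and
\[
\Big\|\sum_{t,a}C_{ta}C_{ta}^T\Big\|=p\max_t\|O'_t\|^2,\qquad
\Big\|\sum_{t,a}C_{ta}^TC_{ta}\Big\|=\Big\|\sum_{i,t}A_iF'_tF_t'^TA_i^T\Big\|\le\frac r\rho\,\big\|[F'_1\ \cdots\ F'_m]\big\|^2 .
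\]
Apply Lemma~\ref{lem:HT} conditionally on $F'$. Using $k\ge\log n$, the bound \eqref{eq:max}, and $\E\|[F'_1\ \cdots\ F'_m]\|\le2\sqrt{mk}$, we obtain
\[
\E\|\cT-\E\cT\|=O\Big(\sqrt{\frac{kr}{\rho}}+\sqrt{\frac n{mk}}\Big)=O(\sqrt\delta).
\]
For small $\delta$, Markov's inequality gives $\|\cT-\E\cT\|\le1/4$ with probability at least $0.99$. Statement (ii) implies $\Pi_t^*\preceq2O_tO_t^T$. On these two events, every $A$ satisfies
\[
\frac1{mk}\sum_t\|\Pi_t^*AF_t\|_F^2\le2\|\cT(A)\|_F^2\le4\|P^*\vc(A)\|^2+\frac14\|A\|_F^2 .
\]
This is the remaining constraint.
\end{proof}

\subsection{Approximating the Factor Spaces}

Fix a comparator $\Phi^*\in\cK_s(r,\rho)$. Put $R^*=R(\Phi^*)$ and $\eta=\|\Phi-\Phi^*\|_F$.

\begin{lemma}\label{lem:spaces}
Under Assumption~\ref{as:rho}, the following hold with probability at least $0.93$. The matrices $U$ and $V$ have at most $16r$ columns each, $U^TPU\succeq I/16$, $V^TP'V\succeq I/16$, and
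\[
\|(I-UU^T)R^*\|_F\le60\eta,\qquad\|R^*(I-VV^T)\|_F\le60\eta .
\]
\end{lemma}
\begin{proof}
Take a singular value decomposition $R^*=\sum_i\sigma_i\vc(A_i)\vc(B_i)^T$, with factor spaces $\cA$ and $\cB$. Put $Y_t^*=\Phi^*(F_tG_t^T)$ and $N_t=Y_t-Y_t^*$. The vector $\vc(F_tG_t^T)$ is centered with covariance $kI$, so $\E\|N_t\|_F^2=k\eta^2$. With probability at least $0.93$, Lemma~\ref{lem:feasible} holds for both $(\cA,F)$ and $(\cB,G)$, and $\sum_t\|N_t\|_F^2\le100mk\eta^2$. We work on this event and treat $U$; the argument for $V$ is the same.

Since $(I-\Pi_t^*)Y_t^*=0$, the optimal value of \eqref{eq:sdp} is at most $\sum_t\|N_t\|_F^2$. The triangle inequality then gives
\[
\sum_t\|(I-\Pi_t)^{1/2}Y_t^*\|_F^2\le4\sum_t\|N_t\|_F^2\le400mk\eta^2 .
\]
We have $Y_t^*=[\sigma_1A_1F_t\ \ \sigma_2A_2F_t\ \cdots]\,O_\cB(G_t)^T$ and $O_\cB(G_t)^TO_\cB(G_t)\succeq I/2$. Hence
\[
\tr(R^{*T}QR^*)=\frac1{mk}\sum_{t,i}\sigma_i^2\|(I-\Pi_t)^{1/2}A_iF_t\|_F^2\le800\eta^2 .
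\]
Since $Q\succeq0$, the definition of $U$ gives $I-UU^T\preceq4Q$. So $\|(I-UU^T)R^*\|_F^2\le3200\eta^2$.

Lemma~\ref{lem:feasible}(i) and the coupling constraint give $Q\succeq I/2-4P$. Since $U^TQU\preceq I/4$, it follows that $U^TPU\succeq I/16$. Taking traces and using $\tr P\le r$ bounds the number of columns.
\end{proof}

\subsection{Estimating the Coefficients}

\begin{theorem}\label{thm:agnostic}
Under Assumption~\ref{as:rho}, Algorithm~\ref{alg:agnostic} makes $O(nr/\rho+r^4/\rho^2)$ non-adaptive forward queries. For every linear operator $\Phi$ and every $\Phi^*\in\cK_s(r,\rho)$, with probability at least $0.9$ it returns $\hat\Phi$ of Kronecker rank at most $r$ with
\[
\|\Phi-\hat\Phi\|_F\le C\,\|\Phi-\Phi^*\|_F ,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
The number of queries is $m+q$. Condition on the $F_t$ and $G_t$, and suppose that the conclusions of Lemma~\ref{lem:spaces} hold. By \eqref{eq:R}, for any fixed $\Psi$ the mean of $\cL(\Psi)$ is $\cL_0(\Psi)=U^TPR(\Psi)P'V$.

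We first bound the variance. Write $P=\sum_j\vc(S_j)\vc(S_j)^T$ and $P'=\sum_l\vc(S'_l)\vc(S'_l)^T$. For Gaussian $X$ and $x=\vc(X)$,
\[
\vc(S_j)^T(\Psi(X)\otimes X)\vc(S'_l)=x^TM(\Psi)^T(S_j\otimes S'_l)\,x .
\]
This quadratic form has variance at most $2\|M(\Psi)^T(S_j\otimes S'_l)\|_F^2$. Summing over $j$ and $l$ gives
\[
2\tr\big(M(\Psi)M(\Psi)^T(\tau(P)\otimes\tau(P'))\big)\le2(r/\rho)^2\|\Psi\|_F^2 .
\]
For any matrix $N$ we have $\sum_{j,l}(\vc(S_j)^TN\vc(S'_l))^2=\|P^{1/2}NP'^{1/2}\|_F^2\ge\|U^TPNP'V\|_F^2$. Therefore
\begin{equation}\label{eq:var}
\E\|\cL(\Psi)-\cL_0(\Psi)\|_F^2\le\frac{2r^2}{q\rho^2}\|\Psi\|_F^2\le\frac{2\delta}{r^2}\|\Psi\|_F^2 .
\end{equation}

Next we show that the system in Step 5 is well conditioned. We have $\cL_0(\Psi_\Gamma)=(U^TPU)\Gamma(V^TP'V)$, whose Frobenius norm is at least $\|\Gamma\|_F/256$. Sum \eqref{eq:var} over an orthonormal basis of the matrices $\Gamma$, which has at most $256r^2$ elements. This shows that the map $\Gamma\mapsto(\cL-\cL_0)(\Psi_\Gamma)$ has expected squared Hilbert--Schmidt norm at most $512\delta$. For small $\delta$, with probability at least $0.99$,
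\begin{equation}\label{eq:inv}
\|\cL(\Psi_\Gamma)\|_F\ge\|\Gamma\|_F/512\qquad\text{for all }\Gamma .
\end{equation}
The system is square, so it then has a unique solution $\Gamma$.

Put $\Gamma_0=U^TR^*V$ and $\Delta=\Phi-\Psi_{\Gamma_0}$. Lemma~\ref{lem:spaces} gives $\|\Delta\|_F\le121\eta$. By \eqref{eq:var} and $\|\cL_0(\Delta)\|_F\le\|\Delta\|_F$, we have $\|\cL(\Delta)\|_F\le2\|\Delta\|_F$ with probability at least $0.99$. Since $\cL(\Psi_{\Gamma-\Gamma_0})=\cL(\Delta)$, inequality \eqref{eq:inv} gives $\|\Gamma-\Gamma_0\|_F=O(\eta)$. Hence $\|\Phi-\Psi_\Gamma\|_F=O(\eta)$.

Finally, $R^*$ has rank at most $r$, so $\|\hat\Phi-\Psi_\Gamma\|_F\le\|\Phi^*-\Psi_\Gamma\|_F=O(\eta)$. The failure probabilities sum to at most $0.09$.
\end{proof}

\begin{remarks}\hspace{1mm}
\begin{enumerate}
\item The algorithm recovers members of $\cK_s(r,\rho)$ exactly. By Theorem~\ref{thm:lower}(ii), its query count is therefore optimal when $r^3\le n\rho$ and $\rho\le cn$. The first condition always holds for $r\le\sqrt n$. For $\rho=\Omega(n)$ and $r\le n^{2/3}$, the count is $O(r)$.
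\item The theorem is stated for exact solutions of \eqref{eq:sdp}. On the event of Lemma~\ref{lem:feasible}(i), the feasible set contains a ball of inverse-polynomial radius around $\Pi_t=I/16$, $P=rI/(2n^2)$. A feasible point within $\epsilon^2\sum_t\|Y_t\|_F^2$ of the optimal value can thus be found in time polynomial in $n$ and $\log(1/\epsilon)$. With probability $0.99$ this gap is at most $100mk\epsilon^2\|\Phi\|_F^2$. The same proof then adds $O(\epsilon\|\Phi\|_F)$ to the error.
\end{enumerate}
\end{remarks}

\section{Extension to Quantum Channels and Higher Order Products}\label{sec:ext}

\subsection{Quantum Channels}

A completely positive map on $\C^{n\times n}$ has the form $\Phi(X)=\sum_iA_iXA_i^*$, where $*$ now denotes the conjugate transpose. It is a channel if $\sum_iA_i^*A_i=I$. Its \emph{Kraus space} is the complex span of the $A_i$, and its \emph{Kraus rank} is the dimension of that space. The queries $FF^*$ are positive semidefinite, so after normalization they are valid input states. Positivity also removes the need for any assumption on the competing map.

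\begin{theorem}\label{thm:quantum}
Let $\rho\ge2r$. There is a random set of at most $8nr/\rho+3$ input states, depending only on $n,r,\rho$, with the following property. Let $\Phi$ be a channel whose Kraus space has dimension at most $r$ and spread at least $\rho$. Then almost surely no other completely positive map has the same outputs on these states, and $\Phi$ can be computed from the outputs in polynomial time. In particular, $16r+3$ states suffice for a generic channel of Kraus rank $r\le n/4$.
\end{theorem}
\begin{proof}
Take the family $\cF$ of Algorithm~\ref{alg:exact} with $b=1$ and complex Gaussian $F_t$. Use the states $FF^*/\|F\|_F^2$ for $F\in\cF$. Choose linearly independent Kraus operators $A_i$ for $\Phi$, with span $\cA$. By Lemma~\ref{lem:sep}, the hypothesis of Lemma~\ref{lem:reflex} holds almost surely. Also, the columns of the $F_t$ span $\C^n$.

Suppose $\Phi'(X)=\sum_jA'_jXA_j'^*$ has the same outputs. Its terms are positive semidefinite, so
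\[
\col(A'_jF)\subseteq\col\Phi'(FF^*)=\col\Phi(FF^*)=\cA F\qquad\text{for all }F\in\cF .
\]
By Lemma~\ref{lem:reflex}, every $A'_j$ lies in $\cA$. Thus $\Phi'(X)=\sum_{i,l}\Gamma_{il}A_iXA_l^*$ for some $\Gamma$. Agreement at $F_1$ reads $O_\cA(F_1)((\Gamma-I)\otimes I_k)O_\cA(F_1)^*=0$, which forces $\Gamma=I$. Steps 4 and 5 of Algorithm~\ref{alg:exact}, with conjugate transposes, compute $\Phi$.

A generic channel is obtained from generic matrices $A_i$ by right multiplication with $(\sum_iA_i^*A_i)^{-1/2}$, which preserves the spread. By \eqref{eq:codim} we may take $\rho=\lceil n/2\rceil\ge2r$.
\end{proof}

\begin{remark}
Channels of Kraus rank $r$ have $2rn^2-r^2-n^2$ real parameters. An output state has fewer than $n^2$ parameters, and at most $2nr$ if the input is pure. For $r\le n/4$, a fixed set of inputs that identifies generic channels therefore needs $\Omega(r)$ states, and $\Omega(n)$ states if they are pure.
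\end{remark}

\subsection{Higher Order Products}

\begin{corollary}
Let $K$ be even and $r\le n^2/4$. For generic $n\times n$ factors, the matrix $\sum_{i=1}^rA_i^{(1)}\otimes\cdots\otimes A_i^{(K)}$ can be recovered with probability one from $40r$ forward queries. The running time is polynomial in $n^K$, the length of one answer.
\end{corollary}
\begin{proof}
Group the factors into two halves of size $N=n^{K/2}$. Consider the condition that some nontrivial complex combination of the $r$ left halves has rank below $N/2$. It is Zariski closed in the factors, because the coefficients range over a projective space. By \eqref{eq:codim}, it fails when the $A_i^{(1)}$ are generic and the other factors are identities. So it fails for generic real factors. The same holds for the right halves. Apply Theorem~\ref{thm:forward} with $N$ in place of $n$ and $\rho=\lceil N/2\rceil$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

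We determined, up to absolute constants, the number of matrix-vector products needed to recover a sum of Kronecker products of given rank and spread. Efficient non-adaptive algorithms attain this number, and it does not depend on the dimension when the factors are well spread. Several questions remain.
\begin{enumerate}
\item \textbf{Approximation factor:} The constant in Theorem~\ref{thm:agnostic} is large. We do not know whether an efficient algorithm with a dimension-free query count can reach $1+\epsilon$, or whether the term $r^4/\rho^2$ is needed.
\item \textbf{The last query:} For generic factors and $2\le r\le\sqrt n$, our bounds leave the two values $2r$ and $2r+1$. We also make no stability claim for the algorithm of Theorem~\ref{thm:generic}.
\item \textbf{Passive data:} Our algorithms rely on designed inputs. It would be useful to know whether $O(r)$ inputs with independent Gaussian entries allow efficient exact recovery.
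\item \textbf{Finite statistics:} Theorem~\ref{thm:quantum} assumes exact output states. Can $O(r)$ distinct inputs also achieve the optimal number of channel uses?
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem{Amsel} N.~Amsel, P.~Avi, T.~Chen, F.~Duman Keles, C.~Hegde, C.~Musco, C.~Musco and D.~Persson. Query efficient structured matrix learning. arXiv preprint, 2025.

\bibitem{BKD} C.~H. Baldwin, A.~Kalev and I.~H. Deutsch. Quantum process tomography of unitary and near-unitary maps. \emph{Phys. Rev. A}, 90, 2014.

\bibitem{BM} G.~Beylkin and M.~J. Mohlenkamp. Algorithms for numerical analysis in high dimensions. \emph{SIAM J. Sci. Comput.}, 26, 2005.

\bibitem{BHT} N.~Boull\'e, D.~Halikias and A.~Townsend. Elliptic PDE learning is provably data-efficient. \emph{Proc. Natl. Acad. Sci. USA}, 120, 2023.

\bibitem{BCLSZ} J.~Bri\"et, M.~Christandl, I.~Leigh, A.~Shpilka and J.~Zuiddam. Discreteness of asymptotic tensor ranks. In \emph{ITCS}, 2024.

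\bibitem{CO} K.~Chen and A.~Oufkir. Near-optimal incoherent tomography of low-rank quantum channels. arXiv:2609.23752, 2026.

\bibitem{Flanders} H.~Flanders. On spaces of linear transformations with bounded rank. \emph{J. London Math. Soc.}, 37, 1962.

\bibitem{GTZ} S.~A. Goreinov, E.~E. Tyrtyshnikov and N.~L. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra Appl.}, 261, 1997.

\bibitem{HaTh} U.~Haagerup and S.~Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.}, 4, 1999.

\bibitem{HT24} D.~Halikias and A.~Townsend. Structured matrix recovery from matrix-vector products. \emph{Numer. Linear Algebra Appl.}, 31, 2024.

\bibitem{HK} B.~L. Ho and R.~E. Kalman. Effective construction of linear state-variable models from input/output functions. \emph{Regelungstechnik}, 14, 1966.

\bibitem{KKEG} M.~Kliesch, R.~Kueng, J.~Eisert and D.~Gross. Guaranteed recovery of quantum processes from few measurements. \emph{Quantum}, 3:171, 2019.

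\bibitem{LL} Q.~Lang and J.~Lu. A unified blockwise measurement design for learning quantum channels and Lindbladians via low-rank matrix sensing. arXiv preprint, 2025.

\bibitem{Larson} D.~R. Larson. Reflexivity, algebraic reflexivity and linear interpolation. \emph{Amer. J. Math.}, 110, 1988.

\bibitem{LRA} S.~E. Leurgans, R.~T. Ross and R.~B. Abel. A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.}, 14, 1993.

\bibitem{LM} J.~Levitt and P.-G. Martinsson. Linear-complexity black-box randomized compression of rank-structured matrices. \emph{SIAM J. Sci. Comput.}, 46, 2024.

\bibitem{KFAC} J.~Martens and R.~Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. In \emph{ICML}, 2015.

\bibitem{MB} A.~A. Mele and L.~Bittel. Optimal learning of quantum channels in diamond distance. arXiv:2512.10214, 2025.

\bibitem{MS} R.~Meshulam and P.~\v{S}emrl. Locally linearly dependent operators and reflexivity of operator spaces. \emph{Linear Algebra Appl.}, 383, 2004.

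\bibitem{Pisier} G.~Pisier. Random matrices and subexponential operator spaces. \emph{Israel J. Math.}, 203, 2014.

\bibitem{RGK} D.~M. Reich, G.~Gualdi and C.~P. Koch. Minimum number of input states required for quantum gate characterization. \emph{Phys. Rev. A}, 88, 2013.

\bibitem{SRT} P.~Shah, N.~Rao and G.~Tang. Optimal low-rank tensor recovery from separable measurements: four contractions suffice. arXiv:1505.04085, 2015.

\bibitem{TH} T.~Tsiligkaridis and A.~O. Hero. Covariance estimation in high dimensions via Kronecker product expansions. \emph{IEEE Trans. Signal Process.}, 61, 2013.

\bibitem{VLP} C.~F. Van Loan and N.~Pitsianis. Approximation with Kronecker products. In \emph{Linear Algebra for Large Scale and Real-Time Applications}. Kluwer, 1993.

\bibitem{V} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
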